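# Semidefinite Programming Duality and Trajectories of Finite Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory of a linear time-invariant system that starts and ends at the origin has a Gramian that is feasible for the dual of the Kalman–Yakubovich–Popov (KYP) inequality. We determine exactly which dual feasible matrices arise in this way. For each of them, one semidefinite program gives the shortest possible duration to within a factor $10m$, where $m$ is the number of inputs. This factor does not depend on the order or the coefficients of the system, and it cannot be reduced below $\pi m$.

By duality we obtain a finite-horizon KYP lemma for controllable systems with both endpoints at the origin: a storage function that is affine in time always certifies at least one tenth of the true horizon. We also give exact Linear Matrix Inequality (LMI) formulations of infinite-horizon linear quadratic control with any number of indefinite integral constraints, and of small-time controllability for a linear system followed by quadratic integrators. When the duration is prescribed exactly, feasibility of integral quadratic equality constraints is undecidable, already for a fixed system with four inputs.

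## 1 Introduction

An LMI in control usually expresses the search for a storage function. When the search fails, semidefinite programming (SDP) duality supplies a matrix that proves it. Balakrishnan and Vandenberghe [BV03] showed how much system theory can be read from such matrices. In particular, they observed that if a trajectory of

$$\dot x=Ax+Bu \tag{1}$$

starts and ends at $x=0$, then the Gramian $Z=\int zz^*\,dt$ of $z=(x,u)$ is dual feasible for the KYP inequality [BV03, §6.1].

This paper is about the converse. Given a dual feasible matrix, is there an experiment that produces it, and how long must the experiment last? The dual constraints do not mention time, and some dual feasible matrices correspond to no trajectory at all. We show that one more linear matrix equation, the one satisfied by the first moment $\int t\,zz^*\,dt$, supplies the missing time scale. The results are as follows.

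- *Duration.* Suppose the first-moment equation has a solution of the size allowed by the horizon $T$, and $Z$ satisfies a necessary range condition, which is automatic if its state block is nonsingular. Then $Z$ is exactly the Gramian of a trajectory from the origin to the origin of duration $10mT$ (Theorem 1).

- *An exact description.* For any $(A,B)$ and any initial state, the Gramians of square-integrable trajectories form the projection of the feasible set of an LMI. No closure is taken. Each Gramian is produced by an exponential trajectory of order $\mathbf{Rank}\,Z$ (Theorem 2).

- *A finite-horizon KYP lemma.* For a controllable system, nonnegativity of a quadratic functional on trajectories from the origin to the origin is equivalent, up to a factor 10 in the horizon, to an LMI in two constant matrices (Theorem 3). For short horizons this gives an exact criterion, and with it an LMI test for small-time controllability of a class of nonlinear systems (Theorem 4).

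- *A limit.* For a prescribed duration, the set of Gramians need not have any LMI description, and the associated feasibility problem is undecidable (Theorem 5).

Several earlier results are close to these. Yakubovich [Yak92] and Megretski and Treil [MT93] used long time shifts to prove that the S-procedure is lossless on a half-line. Gramian and covariance formulations of the KYP lemma and the $\mathbf H_\infty$ norm appear in [YD13, GB16], and an extension to general cones in [VMR26]. State covariances under random inputs are characterized in [Geo02, CGP16]. As far as we know, none of these works bounds the time that a single trajectory needs to reproduce a dual matrix exactly.

On a finite horizon, the standard certificate is a differential Riccati inequality; see [Bam24] for its dual. It is commonly reduced to an LMI by taking the storage function polynomial or piecewise linear in time [LHPT08, AS11, SMM19, AE21]. The LMI in Theorem 3 is the simplest such reduction. What is new is the converse, with a constant that is the same for all systems, however large, stiff or oscillatory.

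The data and signals are either all real or all complex. Eigenvectors may be complex in both cases, and $j=\sqrt{-1}$. We write $\mathcal S^n$ for the Hermitian (in the real case, symmetric) $n\times n$ matrices, with inner product $\mathbf{Tr}\,XY$. The range of a matrix is $\mathcal R(\cdot)$, and $\|\cdot\|$ is the spectral norm. System (1) has $n$ states and $m\ge1$ inputs.

## 2 Duality and Gramians

### 2.1 Loops and their first moments

Let $J=[\,I\ \ 0\,]$ and $F=[\,A\ \ B\,]$. A *trajectory* is a locally square-integrable function $z$ such that $x=Jz$ is absolutely continuous and $\dot x=Fz$. A *matrix trajectory* is a matrix function whose columns are trajectories. Define

$$\mathcal L(Z)=FZJ^*+JZF^*,\qquad 
\mathcal L^{\rm adj}(P)=\begin{bmatrix}A^*P+PA&PB\\B^*P&0\end{bmatrix}.$$

The KYP inequality is $\mathcal L^{\rm adj}(P)\le M$. Its dual constraints are $Z\ge0$ and $\mathcal L(Z)=0$.

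A *loop of duration $T$* is a square-integrable trajectory on $[0,T]$ with $x(0)=x(T)=0$. Let $\mathcal G_T$ be the set of Gramians $\int_0^Tzz^*dt$ of such loops. It is a cone, in general not convex. Its convex hull $\mathbf{Co}\,\mathcal G_T$ consists of the finite sums of its elements. Loops can be run one after another, so

$$\mathcal G_S+\mathcal G_T\subseteq\mathcal G_{S+T}. \tag{2}$$

Along a trajectory, $\mathcal L(zz^*)=\frac{d}{dt}xx^*$. Integration by parts shows that the Gramian $Z$ of a loop and its moment $Y=\int_0^T(t-T/2)zz^*dt$ satisfy

$$\mathcal L(Z)=0,\qquad \mathcal L(Y)=-JZJ^*,\qquad -\tfrac T2Z\le Y\le\tfrac T2Z. \tag{3}$$

Let $\mathcal K_T$ be the set of $Z\in\mathcal S^{n+m}$ for which (3) has a solution $Y\in\mathcal S^{n+m}$. This is a convex cone of positive semidefinite matrices. It grows with $T$ and contains $\mathbf{Co}\,\mathcal G_T$.

We call $Z\ge0$ *proper* if

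$$\mathcal R(FZ)\subseteq\mathcal R(JZJ^*). \tag{4}$$

This holds whenever $JZJ^*>0$. It also holds for every sum of Gramians of trajectories, because $v^*x\equiv0$ implies $v^*Fz=0$ almost everywhere.

### 2.2 Two standard facts

We use the following theorem of alternatives [BV03, Theorem ALT 3].

**Fact 1** *Let $\mathcal A$ be a linear map from a finite-dimensional space to block diagonal Hermitian matrices, whose range contains no nonzero positive semidefinite matrix. Then $\mathcal A(p)+A_0\ge0$ is feasible if and only if $\mathbf{Tr}\,A_0Z\ge0$ for all $Z\ge0$ with $\mathcal A^{\rm adj}(Z)=0$.*

The second fact follows from Schur complements. It is the device by which range conditions are written as LMIs in [Ram97].

**Fact 2** *Let $X\ge0$. Then $\mathcal R(N)\subseteq\mathcal R(X)$ if and only if $\begin{bmatrix}X&N\\N^*&W\end{bmatrix}\ge0$ for some $W$. For Hermitian $N$, this is also equivalent to $-cX\le N\le cX$ for some $c>0$.*

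### 2.3 Three lemmas

The first lemma reduces a proper matrix to the identity.

**Lemma 1** *Let $Z\ge0$ be proper, of rank $r\geq 1$, with $\mathcal L(Z)=-x_0x_0^*$. There are a system $(\hat A,\hat B)$ with $p\ge0$ states and $r-p\le m$ inputs, a vector $\hat x_0$, and matrices $R$, $V$ of full column rank, such that*

$$Z=RR^*,\qquad JR=V\hat J,\qquad FR=V\hat F,\qquad x_0=V\hat x_0 .$$

*Proof.* Factor $Z=RR^*$ with $r$ columns. After multiplying $R$ on the right by a unitary matrix, we have $JR=[\,V\ \ 0\,]$, where $V$ has $p$ independent columns. The last $r-p$ columns of $R$ lie in $\ker J$, so $r-p\le m$. Condition (4) gives $\hat F$. If $v^*V=0$, then $|v^*x_0|^2=-v^*\mathcal L(Z)v=0$, so $x_0\in\mathcal R(V)$. □

We call $(\hat A,\hat B)$ the *normalized system*. A function $\hat z$ is one of its trajectories exactly when $z=R\hat z$ is a trajectory of (1), and then $x=V\hat x$. Moreover,

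$$\mathcal L(R\hat YR^*)=V\hat{\mathcal L}(\hat Y)V^*,\qquad JZJ^*=VV^*. \tag{5}$$

The next lemma is a form of the factorization behind the proofs of the KYP lemma in [Ran96, BV03].

**Lemma 2** *If $Z>0$ and $\mathcal L(Z)=0$, there is a matrix trajectory $\Phi$ with $\Phi(t)\Phi(t)^*=Z$ for all $t$.*

*Proof.* Put $U=JZ^{1/2}$ and $V=FZ^{1/2}$, so that $UV^*+VU^*=0$. With $U^\dagger=U^*(UU^*)^{-1}$, define

$$S=U^\dagger V-(I-U^\dagger U)(U^\dagger V)^*.$$

Then $US=V$ and $S+S^*=U^\dagger(VU^*+UV^*)(U^\dagger)^*=0$. Take $\Phi(t)=Z^{1/2}e^{St}$. □

The third lemma bounds the number of loops in a sum. It rests on spectral factorization, which is used in the same way for scalar autocorrelation sequences in [AV02]. The proof is in Appendix A.

**Lemma 3** *Suppose $(A,B)$ is controllable and $Z$ is an interior point of $\mathbf{Co}\,\mathcal G_T$ relative to $\ker\mathcal L$. Then $Z$ is a sum of $m$ elements of $\mathcal G_T$.*

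## 3 Dual feasible points and the duration of loops

**Theorem 1** *Let $(A,B)$ be arbitrary and $T>0$. Every element of $\mathbf{Co}\,\mathcal G_T$ is a proper element of $\mathcal K_T$. Conversely, every proper $Z\in\mathcal K_T$ is a sum of $m$ elements of $\mathcal G_{10T}$, and is therefore the Gramian of a single loop of duration $10mT$.*

For fixed $Z$, the constraints (3) are linear in $(T,Y)$. Hence $\tau(Z)=\inf\{T>0\mid Z\in\mathcal K_T\}$ is the value of an SDP. For proper $Z$, the theorem places the infimal duration of a loop with Gramian $Z$ between $\tau(Z)$ and $10m\,\tau(Z)$.

### 3.1 Trajectories with prescribed endpoints

A solution $Y$ of (3) yields two state feedbacks, one stabilizing in forward time and the other in backward time. Combining such feedbacks to meet boundary conditions is an idea of Russell [Rus78]. We need a bound in the semidefinite order that holds for any number of trajectories at once.

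**Lemma 4** *Suppose $\mathcal L(I)=0$ and $\mathcal L(Y)=-I$ for some Hermitian $Y$ with $\|Y\|\le1$. Let $a$ and $b$ be $n\times N$ matrices of norm at most one. Then there is a matrix trajectory $E$ on $[0,20]$ with*

$$JE(0)=a,\qquad JE(20)=b,\qquad \int_0^{20}EE^*dt\le\gamma I,\qquad \gamma=\tfrac{1375}{288}<5 .$$

*Proof.* Let $W_\pm=\frac{11}{10}I\pm Y$. Then

$$\tfrac1{10}I\le W_\pm\le\tfrac{21}{10}I,\qquad W_++W_-=\tfrac{11}5I,\qquad \mathcal L(W_\pm)=\mp I .$$

Define

$$X_\pm=JW_\pm J^*,\qquad U_\pm=W_\pm J^*X_\pm^{-1},\qquad A_\pm=\pm FU_\pm,\qquad \Psi_\pm(t)=U_\pm e^{A_\pm t}.$$

Since $JU_\pm=I$, both $\Psi_+(t)$ and $\Psi_-(20-t)$ are matrix trajectories. Also $A_\pm X_\pm+X_\pm A_\pm^*=-I$. Thus $A_\pm$ is Hurwitz, $X_\pm=\int_0^\infty e^{A_\pm t}e^{A_\pm^*t}dt$, and

$$\int_0^\infty\Psi_\pm\Psi_\pm^*dt=W_\pm J^*(JW_\pm J^*)^{-1}JW_\pm\le W_\pm . \tag{6}$$

Along $\dot\xi=A_\pm^*\xi$ we have $\frac d{dt}\xi^*X_\pm\xi=-|\xi|^2\le-\frac{10}{21}\xi^*X_\pm\xi$. Since $\frac1{10}I\le X_\pm\le\frac{21}{10}I$, it follows that

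$$\|e^{20A_\pm}\|^2\le21\,e^{-200/21}<25^{-2}.$$

By the contraction principle in the norm $\max(\|\alpha\|,\|\beta\|)$, the equations

$$\alpha+e^{20A_-}\beta=a,\qquad e^{20A_+}\alpha+\beta=b$$

have a solution with $\|\alpha\|,\|\beta\|\le25/24$. The matrix trajectory $E(t)=\Psi_+(t)\alpha+\Psi_-(20-t)\beta$ has the required endpoints. By (6),

$$\int_0^{20}EE^*dt\le2\left(\tfrac{25}{24}\right)^2(W_++W_-)=\gamma I .\qquad\square$$

### 3.2 Proof of Theorem 1

The first assertion was shown in §2.1. For the converse, let $Z\in\mathcal K_T$ be proper and nonzero.

*Normalization.* Apply Lemma 1 with $x_0=0$. By (3), $Y=R\hat YR^*$ with $\|\hat Y\|\le T/2$. By (5), $\hat{\mathcal L}(I)=0$ and $\hat{\mathcal L}(\hat Y)=-I$. If $p=0$, every square-integrable function is a loop of the normalized system, and $r$ orthonormal functions give the Gramian $I$.

Suppose then that $p\ge1$. Rescale time so that $T=2$, which only multiplies Gramians by a positive constant, and drop the hats. We now have

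$$Z=I,\qquad\mathcal L(I)=0,\qquad\mathcal L(Y)=-I,\qquad\|Y\|\le1 .$$

This system is controllable. Indeed, if $v^*F=\lambda v^*J$ with $v\ne0$, then $v^*\mathcal L(W)v=2(\Re\lambda)\,v^*JWJ^*v$ for every $W$. Taking $W=I$ gives $\Re\lambda=0$, and taking $W=Y$ then gives $-|v|^2=0$.

By Lemma 3 and (2), it remains to show that $I$ is interior to $\mathbf{Co}\,\mathcal G_{20}$ relative to $\ker\mathcal L$. Suppose not. Then there is a nonzero $M\in\ker\mathcal L$ with

$$\mathbf{Tr}\,M\le0,\qquad \mathbf{Tr}\,MG\ge0\quad\text{for all }G\in\mathbf{Co}\,\mathcal G_{20}. \tag{7}$$

*An auxiliary SDP.* Consider

$$\begin{array}{ll}\text{minimize}&\mathbf{Tr}\,MQ\\ \text{subject to}&\mathcal L(Q)=0,\quad 0\le Q\le I .\end{array} \tag{8}$$

The feasible set is compact, and $I/2$ is strictly feasible. By the SDP optimality conditions [BV03, §2.3], there are an optimal $Q_\star$ and multipliers $M_\pm\ge0$ and $P$ with

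$$M=M_+-M_-+\mathcal L^{\rm adj}(P),\qquad \mathbf{Tr}\,M_+Q_\star=0,\qquad \mathbf{Tr}\,M_-Q_\star=\mathbf{Tr}\,M_- . \tag{9}$$

*A family of test loops.* Let $Q>0$ be feasible for (8), and let $\Phi$ be given by Lemma 2, with $\Phi\Phi^*=Q$. Then $\|J\Phi(t)\|\le1$. Lemma 4 gives $E$ with the same state endpoints as $\Phi$ on $[0,20]$. The columns of $\Phi-E$ are therefore loops.

Introduce the seminorms $\|\Theta\|_\pm=\big(\int_0^{20}\mathbf{Tr}\,\Theta^*M_\pm\Theta\,dt\big)^{1/2}$. The term $\mathcal L^{\rm adj}(P)$ integrates to zero along loops, so (7) and (9) give $\|\Phi-E\|_-\le\|\Phi-E\|_+$. By the triangle inequality,

$$\sqrt{20\,\mathbf{Tr}\,M_-Q}-\sqrt{\gamma\,\mathbf{Tr}\,M_-}\ \le\ \sqrt{20\,\mathbf{Tr}\,M_+Q}+\sqrt{\gamma\,\mathbf{Tr}\,M_+}.$$

Take $Q=(1-\epsilon)Q_\star+\epsilon I$ and let $\epsilon\downarrow0$. By (9),

$$(\sqrt{20}-\sqrt\gamma)\sqrt{\mathbf{Tr}\,M_-}\le\sqrt\gamma\,\sqrt{\mathbf{Tr}\,M_+}. \tag{10}$$

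On the other hand, $\mathcal L(I)=0$ and (7) give $\mathbf{Tr}\,M_+-\mathbf{Tr}\,M_-=\mathbf{Tr}\,M\le0$. Since $\gamma<5$, we have $\sqrt{20}-\sqrt\gamma>\sqrt\gamma$, and (10) forces $M_+=M_-=0$. Then $M=\mathcal L^{\rm adj}(P)$ is orthogonal to $\ker\mathcal L$. This contradicts the choice of $M$. □

### 3.3 Lower bounds on the constants

**Example 1** Consider $m$ integrators, $\dot x=u$, and let $Z=I_{2m}$. The second equation in (3) reads $Y_{12}+Y_{12}^*=-I$, so $\tau(Z)=1$.

Wirtinger's inequality shows that $Z\in\mathbf{Co}\,\mathcal G_T$ requires $T\ge\pi$. This bound is attained by the $m$ loops $x=\sqrt{2/\pi}\,(\sin t)\,e_i$.

Now suppose that a single loop of duration $T$ has Gramian $Z$. Its components span an $m$-dimensional subspace of $H_0^1(0,T)$ on which $\int|\dot\phi|^2=\int|\phi|^2$. By the min–max principle, the $m$th Dirichlet eigenvalue $(m\pi/T)^2$ is at most one. Hence $T\ge m\pi$.

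The factor $10m$ in Theorem 1 therefore cannot be reduced below $\pi m$. Moreover, every convex set that contains $\mathcal G_\pi$ contains $Z$. So any convex relaxation loses a factor of at least $m$ in duration on this system.

## 4 Trajectories of unrestricted duration

We now allow a nonzero initial state and give an exact description.

**Theorem 2** *For any $(A,B)$, any $x_0$, and $Z\in\mathcal S^{n+m}$, the following statements are equivalent.*

1. *$Z$ is the Gramian of a square-integrable trajectory on $[0,\infty)$ with $x(0)=x_0$.*

2. *There exist $Y,W\in\mathcal S^{n+m}$ such that*
$$\mathcal L(Z)=-x_0x_0^*,\quad \mathcal L(Y)=-JZJ^*,\quad 
\begin{bmatrix}Z&Y\\Y&W\end{bmatrix}\ge0,\quad
\begin{bmatrix}JZJ^*&FZ\\ZF^*&W\end{bmatrix}\ge0 . \tag{11}$$

3. *$Z$ is the Gramian on $[0,\infty)$ of a trajectory $z(t)=Re^{St}b$ with $x(0)=x_0$, where $S$ is Hurwitz of order $\mathbf{Rank}\,Z$.*

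*If $x_0=0$, they are also equivalent to:*

4. *$Z$ is the Gramian of a loop of some finite duration.*

The order in statement 3 is the least possible, since a trajectory of order $r$ has a Gramian of rank at most $r$.

*Proof.* The case $Z=0$ is trivial, so let $Z\ne0$. Statement 3 implies statement 1. It also implies statement 2: take $Y=\int_0^\infty t\,zz^*dt$ and, by Fact 2, a large $W$.

Next assume statement 1 or statement 2. In either case $Z\ge0$ is proper and $\mathcal L(Z)=-x_0x_0^*$. (Under statement 1, $x(t)\to0$ because $x$ and $\dot x$ are square-integrable.) Pass to the normalized system and drop the hats, so that $Z=I_r$ and $A+A^*=-x_0x_0^*$. We claim that

$$v^*F=j\omega v^*J,\quad\omega\in\mathbf R\quad\Longrightarrow\quad v=0 . \tag{12}$$

Under statement 1, $|v^*x(t)|^2$ is constant and has the finite integral $|v|^2$, so $v=0$. Under statement 2, Fact 2 and (5) give a $Y$ for the normalized system with $\mathcal L(Y)=-I$. Then $-|v|^2=v^*\mathcal L(Y)v=0$.

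Call a pair $(S,b)$ *admissible* if

$$JS=F,\qquad Jb=x_0,\qquad S+S^*=-bb^* .$$

One such pair is $S=\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}$, $b=(x_0,0)$. Let $\mathcal N$ be the unobservable subspace of $(b^*,S)$, and choose an admissible pair that minimizes $\dim\mathcal N$. If $\mathcal N=\{0\}$, then $S$ is Hurwitz, and $e^{St}b$ is a trajectory from $x_0$ with Gramian $I$. This is statement 3.

Suppose $\mathcal N\ne\{0\}$, and let the columns of $Q$ be an orthonormal basis of $\mathcal N$. Since $S^*=-S$ on $\mathcal N$, we have $SQ=Q\Omega$ and $Q^*S=\Omega Q^*$ with $\Omega$ skew-Hermitian. If $\mathcal N\subseteq\mathcal R(J^*)$, an eigenvector of $\Omega$ would contradict (12). So there is an $e\in\ker J$ with $Q^*e\ne0$.

For real $\epsilon$, the pair

$$S_\epsilon=S-\epsilon\,eb^*-\tfrac{\epsilon^2}2ee^*,\qquad b_\epsilon=b+\epsilon e$$

is admissible. By minimality and semicontinuity of rank, its unobservable subspace has dimension $\dim\mathcal N$ for small $\epsilon$. That subspace therefore has an orthonormal basis $Q_\epsilon$ with $Q_\epsilon\to Q$ as $\epsilon\to0$. Using $b_\epsilon^*Q_\epsilon=0$, we get

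$$Q_\epsilon\Omega_\epsilon=S_\epsilon Q_\epsilon=SQ_\epsilon+\tfrac{\epsilon^2}2ee^*Q_\epsilon ,$$

with $\Omega_\epsilon$ skew-Hermitian. Multiply on the left by $Q^*$ and on the right by $(Q^*Q_\epsilon)^{-1}$, and take the real part of the trace. For small $\epsilon\ne0$ this gives

$$\Re\,e^*Q_\epsilon(Q^*Q_\epsilon)^{-1}Q^*e=0 .$$

In the limit we obtain $|Q^*e|^2=0$, a contradiction. Statements 1–3 are thus equivalent.

Finally, let $x_0=0$. By Fact 2, statement 2 says that $Z$ is proper and belongs to $\mathcal K_T$ for some $T$. Theorem 1 then gives statement 4. Extending a loop by zero gives statement 1. □

**Corollary 1** *Let $M_0,\dots,M_k\in\mathcal S^{n+m}$ be arbitrary. Consider minimizing $\int_0^\infty z^*M_0z\,dt$ over square-integrable trajectories with $x(0)=x_0$, subject to linear equalities and inequalities in the quantities $\int_0^\infty z^*M_iz\,dt$. Replace each integral by $\mathbf{Tr}\,M_iZ$ and impose (11). The resulting SDP has the same feasibility and the same optimal value, and it attains its optimum exactly when the control problem does. In that case some optimal trajectory is exponential, of order at most $n+m$.*

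This is the nonconvex problem of [Yak92]. No stabilizability assumption or constraint qualification is needed.

**Remark 1** The additional constraints in (11) matter. The dual point used for the new $\mathbf H_\infty$ lower bound in [BV03, §6.3] has rank $n$ and a nonsingular state block. Its normalized system has no input, so it is not the Gramian of any loop. ◇

## 5 Riccati inequalities on a finite horizon

Loops stay in the controllable subspace, so we can restrict the state to that subspace. For a controllable system, the loops of any duration pass through every point $z$ (see Appendix A). Hence $\mathbf{Co}\,\mathcal G_T$ contains a positive definite matrix for every $T>0$.

### 5.1 A finite-horizon KYP lemma

For $M\in\mathcal S^{n+m}$, consider the following LMI in $P_0,P_1\in\mathcal S^n$:

$$\begin{bmatrix}A^*P_i+P_iA+\frac1T(P_1-P_0)&P_iB\\B^*P_i&0\end{bmatrix}\le M,\qquad i=0,1 . \tag{13}$$

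It says that $x^*P(t)x$, with $P(t)$ affine between $P(0)=P_0$ and $P(T)=P_1$, is a storage function on $[0,T]$ for the supply rate $z^*Mz$.

**Lemma 5** *Suppose $(A,B)$ is controllable. Then (13) is feasible if and only if $\mathbf{Tr}\,MZ\ge0$ for all $Z\in\mathcal K_T$.*

*Proof.* Write (13) as $\mathcal A(P_0,P_1)+\mathbf{diag}(M,M)\ge0$. The equation $\mathcal A^{\rm adj}(\mathbf{diag}(Z_0,Z_1))=0$ reads

$$\mathcal L(Z_0)=\tfrac1TJ(Z_0+Z_1)J^*=-\mathcal L(Z_1).$$

Under the substitution $Z_0=Z/2-Y/T$, $Z_1=Z/2+Y/T$, its positive semidefinite solutions correspond to the solutions of (3). A positive definite $Z\in\mathcal K_{T/2}$ gives a solution with $Z_0,Z_1\ge Z/4>0$. The range of $\mathcal A$ is orthogonal to this solution, so it contains no nonzero positive semidefinite matrix. Fact 1 now applies. □

**Theorem 3 (finite-horizon KYP lemma)** *Suppose $(A,B)$ is controllable, and let $M\in\mathcal S^{n+m}$ and $T>0$ be arbitrary.*

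1. *If (13) is feasible, then $\int z^*Mz\,dt\ge0$ for every loop of duration $T$.*
2. *If $\int z^*Mz\,dt\ge0$ for every loop of duration $10T$, then (13) is feasible.*

*Proof.* The first statement follows from Lemma 5 and $\mathcal G_T\subseteq\mathcal K_T$.

For the second, fix a positive definite $Z^\circ\in\mathcal K_T$ and let $Z\in\mathcal K_T$. For $\epsilon>0$, the matrix $Z+\epsilon Z^\circ$ is proper. By Theorem 1 it is a sum of elements of $\mathcal G_{10T}$, so $\mathbf{Tr}\,M(Z+\epsilon Z^\circ)\ge0$. Let $\epsilon\downarrow0$ and apply Lemma 5. □

The constant cannot be smaller than $\pi$. For $\dot x=u$ and $M=\mathbf{diag}(-1,1)$, the functional is nonnegative exactly when $T\le\pi$, while (13) is feasible exactly when $T\le1$.

**Remark 2** When the input block of $M$ is positive definite, the longest horizon on which the functional is nonnegative is the first conjugate time. Agrachev, Rizzi and Silveira [ARS15] characterized when this time is finite. Theorem 3 locates it within a factor 10, by bisection on $T$ in (13). ◇

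**Example 2** Let $(A,B)$ be controllable, with output $y=Cx$. Let $g(T)$ be the supremum of $\|y\|_2/\|u\|_2$ over nonzero loops of duration $T$. Let $\beta(T)$ be the infimum of the $\beta$ for which (13) is feasible with $M=\mathbf{diag}(-C^*C,\beta I)$. Then

$$g(T)^2\le\beta(T)\le g(10T)^2 .$$

Stability of $A$ is not required.

**Remark 3** The condition $x(T)=0$ cannot be dropped, even if (13) is replaced by another LMI with semialgebraic dependence on the data and on $T$. Consider $\dot x=x+u$, $x(0)=0$, with $x(T)$ free. The functional $\int_0^T(u^2-\epsilon x^2)dt$ is nonnegative up to the Riccati escape time

$$\int_0^\infty\frac{dp}{\epsilon+2p+p^2}\sim\tfrac12\log\frac1\epsilon\qquad(\epsilon\downarrow0).$$

A positive semialgebraic function of $\epsilon$ is asymptotic to a constant times a power of $\epsilon$. It cannot stay within a constant factor of a logarithm. ◇

### 5.2 Several quadratic constraints

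The next result is a finite-horizon counterpart of the S-procedure theorems in [Yak92, MT93]. The loss in duration does not depend on the number of constraints.

**Proposition 1** *Suppose $(A,B)$ is controllable, and let $M_1,\dots,M_k\in\mathcal S^{n+m}$ and $T>0$. At least one of the following two statements is true.*

1. *For some nonzero $\lambda\in\mathbf R_+^k$, the LMI (13) is feasible with $M=\sum_i\lambda_iM_i$.*
2. *Some loop of duration $10mT$ satisfies $\int z^*M_iz\,dt<0$ for all $i$.*

*If statement 1 holds, no loop of duration $T$ satisfies these $k$ inequalities.*

*Proof.* Let $\mathcal C\subseteq\mathbf R^k$ be the image of $\mathcal K_T$ under $Z\mapsto(\mathbf{Tr}\,M_iZ)_{i=1}^k$. It is a convex cone. If $\mathcal C$ misses the open negative orthant, a separating vector $\lambda$ and Lemma 5 give statement 1.

Otherwise some $Z\in\mathcal K_T$ has $\mathbf{Tr}\,M_iZ<0$ for all $i$. Adding a small positive definite element of $\mathcal K_T$ makes it proper, and Theorem 1 gives statement 2. The last assertion follows from Theorem 3. □

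### 5.3 Short horizons and controllability

Put $P=(P_0+P_1)/2$ and $D=(P_1-P_0)/T$. Then (13) becomes

$$\pm\tfrac T2\mathcal L^{\rm adj}(D)\le M-\mathcal L^{\rm adj}(P)-J^*DJ .$$

By Fact 2, this is feasible for some $T>0$ exactly when the LMI

$$\begin{bmatrix}M-\mathcal L^{\rm adj}(P)-J^*DJ&\mathcal L^{\rm adj}(D)\\ \mathcal L^{\rm adj}(D)&W\end{bmatrix}\ge0 \tag{14}$$

is feasible in $P,D\in\mathcal S^n$ and $W\in\mathcal S^{n+m}$. The factor 10 plays no role here, and Theorem 3 gives an exact statement.

**Corollary 2** *Suppose $(A,B)$ is controllable. There is a $T>0$ such that $\int z^*Mz\,dt\ge0$ for all loops of duration $T$ if and only if (14) is feasible.*

The input block of $M$ may be singular. For time-invariant problems, the single LMI (14) thus does the work of the sequence of generalized Legendre–Clebsch and Goh conditions [Goh66], and it is sufficient as well as necessary.

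We apply it to the nonlinear system

$$\dot x=Ax+Bu,\qquad \dot w_i=z^*M_iz,\quad i=1,\dots,k,\qquad w\in\mathbf R^k . \tag{15}$$

Controllability with quadratic terms is studied by Brockett [Bro13] and, for one input, by Beauchard and Marbach [BM18]. We call (15) *small-time controllable* if any state can be steered to any other in any positive time, using square-integrable inputs of unrestricted size.

**Theorem 4** *Suppose $(A,B)$ is controllable. Exactly one of the following two statements is true.*

1. *For some nonzero $\lambda\in\mathbf R^k$, the LMI (14) is feasible with $M=\sum_i\lambda_iM_i$.*
2. *System (15) is small-time controllable.*

*Proof.* Under statement 1, Corollary 2 shows that short loops cannot decrease $\lambda^Tw$. So statement 2 is false.

Suppose statement 1 is false, and fix any $T>0$. By Lemma 5, the convex cone $\mathcal C$ in the proof of Proposition 1 lies in no half-space through the origin. Hence $\mathcal C=\mathbf R^k$. Every point of $\mathbf R^k$ is then also the image of a matrix $Z+Z^\circ$, where $Z\in\mathcal K_T$ and $Z^\circ\in\mathcal K_T$ is fixed and positive definite. By Theorem 1, every increment of $w$ is produced by a loop of duration $10mT$.

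Choose a trajectory that takes the initial $x$ to zero in time $T$, and another that takes zero to the final $x$ in time $T$. Between them insert a loop that supplies the remaining increment of $w$. The total time $(10m+2)T$ is arbitrary. □

## 6 The exact problem for a fixed duration

Theorem 1 gives up a factor in the duration, and Theorem 2 leaves the duration free. In general some such concession is unavoidable.

**Theorem 5** *There are a real system consisting of four chains of integrators, rational symmetric matrices $M_1,\dots,M_k$, and rational numbers $b_2,\dots,b_k$ for which the following problem is undecidable: given a nonnegative integer $b_1$, is there a loop of duration $\pi$ with*

$$\int_0^\pi z^TM_iz\,dt=b_i,\qquad i=1,\dots,k\,?$$

*For this system, $\mathcal G_\pi$ is not semialgebraic, and so it is not the projection of the feasible set of any LMI.*

The proof is in Appendix B. If the duration is left free, Theorem 2 reduces the same question to feasibility of an LMI.

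## 7 Conclusions

Adding a first-moment equation and a range condition to the dual of the KYP inequality describes the Gramians of trajectories exactly. For trajectories from the origin to the origin, the size of the moment also determines the required duration within a factor $10m$. On the primal side, for controllable systems with the same boundary conditions, storage functions affine in time lose at most a factor 10 in the horizon.

We have not found the best constant in Theorems 1 and 3. It lies between $\pi$ and $10$, and we know of no example that exceeds $\pi$.

## A Proof of Lemma 3

By Brunovský's theorem [Bru70], a state feedback and changes of state and input coordinates turn a controllable system into $m$ chains of integrators, of lengths $\kappa_1,\dots,\kappa_m\ge0$. In these coordinates, the entries of $z$ are the derivatives $y_i^{(a)}$, $0\le a\le\kappa_i$, of a function $y$ with $m$ components. Loops correspond to $y_i\in H_0^{\kappa_i}(0,T)$. We write $z=N(d/dt)y$, with $N$ a polynomial matrix. In particular, a smooth loop can take any prescribed value at an interior time.

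Choose a simplex in $\mathbf{Co}\,\mathcal G_T$ that contains $Z$ in its interior relative to $\ker\mathcal L$. Its vertices are sums of Gramians of finitely many loops. If these loops are replaced by sufficiently close loops, the vertices move slightly within $\ker\mathcal L$, and $Z$ stays in the simplex.

Approximate each corresponding $y$ by a smooth function of compact support in $(0,T)$, then by its convolution with a mollifier, and then by a Riemann sum for that convolution. With the same mollifier and grid for all of them, we obtain functions

$$y(t)=\sum_{l=0}^Kc_l\,\beta(t-lh),$$

where $\beta$ is a smooth scalar function and all the translates $\beta(\cdot-lh)$, $0\le l\le K$, are supported in $(0,T)$.

Thus $Z$ is a finite sum of Gramians of loops of this form. Collect their coefficient vectors as the columns of matrices $C_l$, and put $C(\zeta)=\sum_lC_l\zeta^l$. With $\hat\beta$ the Fourier transform of $\beta$, Parseval's identity gives

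$$Z=\frac1{2\pi}\int_{-\infty}^\infty|\hat\beta(\omega)|^2\,N(j\omega)\,C(e^{-j\omega h})C(e^{-j\omega h})^*\,N(j\omega)^*\,d\omega .$$

By the matrix Fejér–Riesz theorem, there is an $m\times m$ polynomial matrix $\tilde C$ of degree at most $K$, real if $C$ is real, with $\tilde C\tilde C^*=CC^*$ on the unit circle. (This is the Wold representation [Han70] of the moving average with coefficients $C_l$. Its innovations have dimension at most $m$, and its order is at most $K$ because samples more than $K$ steps apart are uncorrelated.) The columns of $\tilde C$ define $m$ loops of duration $T$ whose Gramians sum to $Z$. □

## B Proof of Theorem 5

By Matiyasevich's theorem [Mat93], there is an integer polynomial $\Delta$ for which it is undecidable, given an integer $e\ge0$, whether $\Delta(e,\xi_1,\dots,\xi_q)=0$ has a solution in nonnegative integers. We encode this equation using two pairs of integrator chains. Below, *linear* means linear in the Gramian, with rational coefficients.

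### B.1 A pair of chains

A loop of duration $\pi$ for two chains of length $n$ is a pair of real functions $y,w\in H_0^n(0,\pi)$. Let $y_k$, $w_k$ be their coefficients in the orthonormal basis $e^{jkt}/\sqrt\pi$, $k$ odd. Because of the boundary conditions, $y^{(a)}$ has coefficients $(jk)^ay_k$ for $a\le n$. Hence, for every rational polynomial $p$ of degree at most $2n$, the real and imaginary parts of

$$\sum_kp(k)|y_k|^2,\qquad\sum_kp(k)\,y_k\bar w_k,\qquad\sum_kp(k)|w_k|^2$$

are linear.

Let $\Gamma=\{\pm1,\pm3,\dots,\pm(2n-1)\}$. The polynomial $\prod_{l\in\Gamma}(k-l)$ is positive at all odd $k\notin\Gamma$. So one linear equation forces $y_k=0$ outside $\Gamma$; we then call $y$ *band-limited*. In that case Lagrange interpolation shows that $|y_k|^2$ and $y_k\bar w_k$, for $k\in\Gamma$, are linear.

The real functions with frequencies in $\Gamma$ form a space of dimension $2n$. On it, the $n$ boundary conditions at $0$ are independent, by the Vandermonde determinant, and they imply those at $\pi$. The band-limited elements of $H_0^n$ are therefore exactly the functions

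$$\rho(d/dt)\phi,\qquad\deg\rho<n,\qquad\phi=\pi^{-1/2}\sin^{2n-1}t,$$

with $\rho$ a real polynomial. The coefficients $\phi_k$, $k\in\Gamma$, are nonzero and have rational real and imaginary parts.

Require $y=\rho(d/dt)\phi$ to be band-limited, with $|y_k|^2=|\phi_k|^2$ on $\Gamma$. Then $\rho(s)\rho(-s)-1$ has $2n$ zeros and degree less than $2n$, so $y=\pm\phi$. Changing the signs of both $y$ and $w$ preserves the Gramian of the pair, so we may take $y=\phi$. The coefficients $w_k$, $k\in\Gamma$, are now linear.

We impose these constraints on both pairs. No constraint will involve products between the two pairs.

### B.2 The first pair produces integers

Take $n=2q$. The quantities

$$\mu_a=\sum_{k\notin\Gamma}k^{2a}|w_k|^2,\qquad a=0,\dots,2q,$$

are rational polynomials in the entries of the Gramian. For real $\xi_i\ge0$, put $\nu_i=2n+1+2\xi_i$ and consider the equations

$$\mu_a=2\sum_{i=1}^q\nu_i^{2a},\qquad a=0,\dots,2q . \tag{16}$$

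They say that $\sum_{k\notin\Gamma}p(k^2)|w_k|^2=2\sum_ip(\nu_i^2)$ for all $p$ of degree at most $2q$. The choice $p(s)=\prod_i(s-\nu_i^2)^2$ shows that, outside $\Gamma$, $w_k=0$ unless $|k|$ is one of the $\nu_i$. Lagrange polynomials then show that every $\nu_i$ occurs as such a $|k|$. So the $\xi_i$ are integers.

Conversely, let the $\xi_i$ be nonnegative integers. For $k\notin\Gamma$, let $w_k$ be the square root of the number of indices $i$ with $\nu_i=|k|$. Choose the coefficients on $\Gamma$ so that the $n$ boundary conditions hold. Then $w\in H_0^n$, and (16) is satisfied.

### B.3 The second pair does arithmetic

Combine (16), the equation $\Delta(e,\xi)=0$, and equations $\xi_i=\eta_i^2$ that enforce $\xi_i\ge0$. The real unknowns are $e$, $\xi$, $\eta$ and the entries of the first pair's Gramian. After introducing auxiliary unknowns, we have a fixed system of rational equations of degree at most two in unknowns $c_1,\dots,c_N$, with $c_1=e$.

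For the second pair take $n=2^N+1$, and require $w$ to be band-limited as well, so that $w=\rho(d/dt)\phi$. The coefficients of $\rho$ are linear, because the $w_k$ are. The coefficients of $\rho(s)\rho(-s)$ are linear, because the $|w_k|^2$ are. Linear equations restrict $\rho$ to the form

$$\rho(s)=\sum_{i=1}^Nc_i\,s^{2^i},$$

with $c\in\mathbf R^N$ arbitrary. Then $\rho(s)\rho(-s)=\rho(s)^2$. The exponents $2^i+2^l$ are distinct for distinct unordered pairs, so every $c_i$ and every product $c_ic_l$ is linear.

Our quadratic equations are now linear constraints. So are the identifications of the appropriate $c_i$ with the entries of the first Gramian. Finally, impose $c_1=b_1$. A loop satisfying all the constraints exists exactly when $\Delta(b_1,\xi)=0$ has a solution in nonnegative integers. This proves undecidability.

If $\mathcal G_\pi$ were semialgebraic, the set of feasible real values of $b_1$ would be a finite union of points and intervals. The set of feasible nonnegative integers would then be finite or cofinite, and hence decidable. □
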